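# Lag and Lead of the JKO Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halmos and Hanin identified a modified energy whose Wasserstein gradient flow describes the Jordan–Kinderlehrer–Otto (JKO) scheme to second order in the step size. They interpret the correction as a deceleration. We ask whether this bias can be measured as an error in the *clock*, at finite step size and for arbitrary initial data. For the heat equation in any dimension, and for the porous medium equation on the line, we show that each JKO iterate lies in convex order between the exact solution at two explicit times $t^-<t^+$. These times do not depend on the data, and both are optimal for every sequence of steps. They come from the backward and forward Euler discretizations of one scalar ODE. For the heat equation, one step of size $\eta$ lies between the times $\eta/2$ and $2\eta$, and after $n$ steps
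$$t^\pm=n\eta\pm\frac\eta4\log n+O(\eta).$$
To leading order, the scheme can therefore run as far ahead of the flow as it can fall behind. It never runs ahead for log-concave data, and on the line this property characterizes log-concavity. We also obtain sharp two-sided bounds for Langevin dynamics in a quadratic well with arbitrary initial law.

## 1. Introduction

Diffusion equations can be viewed as steepest descents on the space $\mathcal P_2(\mathbb R^d)$ of probability measures with finite second moment [15, 19]. For the energies
$$J_1(\rho)=\int\rho\log\rho,\qquad J_m(\rho)=\frac1{m-1}\int\rho^m\quad(m>1),$$
the Wasserstein gradient flow is the heat or porous medium equation
$$\partial_t\rho=\Delta\rho^m.\tag{1}$$
We write $P_t\rho_0$ for its solution at time $t$. Given step sizes $\eta_1,\dots,\eta_n>0$, the JKO scheme for an energy $J$ is
$$\rho_k=\mathcal J_{\eta_k}\rho_{k-1},\qquad \mathcal J_\eta\rho=\operatorname*{arg\,min}_{\nu\in\mathcal P_2}\Big\{J(\nu)+\frac1{2\eta}W_2^2(\nu,\rho)\Big\}.\tag{2}$$
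The iterate $\rho_k$ approximates the flow at time $t_k=\eta_1+\dots+\eta_k$. The classical estimates [2] bound the distance between the two, but do not give the direction of the error.

Halmos and Hanin [12] computed this direction for small steps and smooth solutions. Their modified energy is $J-\frac\eta4|\partial J|^2$, where $|\partial J|$ is the metric slope. For the entropy they describe the correction as a cohesion opposing the spread of mass. In that case the modified flow is
$$\partial_t\rho=\Delta\rho+\frac\eta2\sum_{i,j}\partial_{ij}\big(\rho\,\partial_{ij}\log\rho\big),$$
so that, formally,
$$\frac d{dt}\int f\,d\rho=\int\operatorname{tr}\Big[\Big(I+\frac\eta2\nabla^2\log\rho\Big)\nabla^2f\Big]\,d\rho.\tag{3}$$
A convex observable $f$ increases along the heat flow, and (3) says that the bias changes the rate at which it does so. This suggests a question.

> *If convex observables are used to read the time off a JKO iterate, how wrong can the reading be?*

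Equation (3) gives no answer. The modified flow is backward parabolic at high frequencies, and even at positive times $\nabla^2\log P_t\rho_0$ has no upper bound uniform in $\rho_0$. We show that the error is nevertheless bounded uniformly in the data, and we compute the worst case exactly.

### 1.1. Main Result: The Clock Error of JKO

Two definitions are needed.

**Definition 1 (Convex Order).** For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, write $\mu\preceq\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for every convex $f:\mathbb R^d\to\mathbb R$.

By Strassen's theorem [21], this is equivalent to the existence of a martingale coupling from $\mu$ to $\nu$.

**Definition 2 (Slow and Fast Clocks).** Let $\tau(r)=r^{m+1}/(m+1)$. Starting from $a_0=0$ and $b_n=0$, define positive numbers $a_1,\dots,a_n$ and $b_{n-1},\dots,b_0$ by
$$a_k=a_{k-1}+\eta_ka_k^{-m},\qquad b_{k-1}=\min_{r>0,\ r\ge b_k}\big(r+\eta_kr^{-m}\big).\tag{4}$$
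Set $t^-=\tau(a_n)$ and $t^+=\tau(b_0)$.

The solution of $\dot r=r^{-m}$ takes time $\tau(r)$ to travel from $0$ to $r$. The first recursion in (4) is backward Euler for this ODE. The second is forward Euler with the steps in reverse order, where $r$ may be increased before a step if that lowers the result.

**Theorem 1 (Lag and Lead of the JKO Scheme).** *Let $J=J_m$, where either $m=1$ and $d\ge1$, or $m>1$ and $d=1$. Fix $\eta_1,\dots,\eta_n>0$. Then for every $\rho_0\in\mathcal P_2(\mathbb R^d)$,*
$$P_{t^-}\rho_0\ \preceq\ \rho_n\ \preceq\ P_{t^+}\rho_0.\tag{5}$$
*Both times are optimal. The left inequality is an equality when $\rho_0$ is a point mass. For every $t<t^+$ there is a bounded, compactly supported density $\rho_0$ with $\rho_n\not\preceq P_t\rho_0$.*

There is no restriction on the step sizes or on the regularity of $\rho_0$, and for the heat equation the window $[t^-,t^+]$ is independent of the dimension. Its size is as follows.

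**Proposition 1 (Size of the Window).** *One always has $t^-<t_n<t^+$. Moreover:*

1. *For one step of size $\eta$, $t^-=\eta/(m+1)$ and $t^+=(1+1/m)^m\eta$.*
2. *For $n$ steps of size $\eta$, with an implied constant depending only on $m$,*
$$t^\pm=n\eta\pm\frac{m}{2(m+1)}\,\eta\log n+O(\eta).$$
3. *For $m=1$ and arbitrary steps,*
$$t_n-t^-\le\frac12\sum_{k=1}^n\frac{\eta_k^2}{t_k},\qquad t^+-t_n\le\sum_{k=1}^n\frac{\eta_k^2}{t_n-t_{k-1}}.$$
*In particular, $t^+-t^-\le12\,t_n/n$ when $\eta_k\propto\min(k,n+1-k)$.*

The logarithm in the lag thus comes from the early steps, and the one in the lead comes from the late steps. Tapering the step size at both ends removes both.

The rest of the introduction is arranged as follows.

- Section 1.2 lists some special cases of Theorem 1.
- Section 1.3 asks when the bias is a true deceleration.
- Section 1.4 treats Langevin dynamics in a quadratic well.
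- Section 1.5 discusses earlier work.

### 1.2. Illustrative Examples

- **One entropy step.** For every $\rho\in\mathcal P_2(\mathbb R^d)$,
$$\rho*\mathcal N(0,\eta I)\ \preceq\ \mathcal J_\eta\rho\ \preceq\ \rho*\mathcal N(0,4\eta I).$$
The constants $1$ and $4$ are sharp. The exact flow has the constant $2$.

- **Superposition.** For $m=1$, the $n$-th iterate from $\delta_x$ is $\mathcal N(x,2t^-I)$. The left half of (5) says that the scheme spreads a measure at least as much as it would if each point mass were evolved separately.

- **Data that run ahead.** For $m=d=1$, the time $t^+$ is approached by densities proportional to $e^{+x^2/(2b^2)}$ on a long symmetric interval, with $b$ slightly below $b_0$.

- **Porous medium fronts.** If $\mu\preceq\nu$, then $\mu$ is supported in the closed convex hull of the support of $\nu$. So for $m>1$, $d=1$ and compactly supported data, each outer front of $\rho_n$ lies between the exact fronts at times $t^-$ and $t^+$.

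### 1.3. When the Bias Is a Deceleration

Since $t^+>t_n$, the scheme is not always slower than the flow. The sign in (3) suggests that it should be slower for log-concave data. This holds at every step size.

**Theorem 2 (Deceleration and Log-Concavity).** *Let $J=J_1$. If $\rho_0$ is log-concave, then for every finite sequence of steps,*
$$\rho_n\preceq P_{t_n}\rho_0,\qquad J(\rho_n)\ge J(P_{t_n}\rho_0)+\mathrm{KL}(\rho_n\,\|\,P_{t_n}\rho_0).$$
*Conversely, if $\rho_0\in\mathcal P_2(\mathbb R)$ and $\rho_n\preceq P_{t_n}\rho_0$ for every finite sequence of steps, then $\rho_0$ is log-concave.*

Log-concave measures are allowed to be degenerate, so point masses are included. The theorem shows in particular that the lead cannot be detected on Gaussian test cases.

### 1.4. The Free Energy and Langevin Dynamics

Let $A$ be symmetric and positive semidefinite, let $\beta>0$, and consider
$$J(\rho)=\frac12\int x\cdot Ax\,d\rho+\beta^{-1}\int\rho\log\rho.\tag{6}$$
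This is the exactly solvable example of [12]. Its JKO iterates are explicit for Gaussian data [11]. For general data we can bracket them.

For $\lambda\ge0$ put $c_k(\lambda)=\prod_{j\le k}(1+\eta_j\lambda)$. Regarding the times $t^\pm$ for $m=1$ as functions of the step sizes, set
$$v^\pm(\lambda)=\frac{2}{\beta c_n^2}\;t^\pm\big(\eta_1c_0c_1,\dots,\eta_nc_{n-1}c_n\big).$$

**Theorem 3 (Quadratic Wells).** *Let $\rho_n$ be the JKO iterate for (6) from any $\rho_0\in\mathcal P_2(\mathbb R^d)$, and let $\mu_n$ be the image of $\rho_0$ under $c_n(A)^{-1}$. Then*
$$\mu_n*\mathcal N\big(0,v^-(A)\big)\ \preceq\ \rho_n\ \preceq\ \mu_n*\mathcal N\big(0,v^+(A)\big).$$
*Along each eigenvector of $A$, both variances are the best possible for bounds valid for all $\rho_0$.*

### 1.5. Relation to Earlier Work

**(Comparison Principles)** Jacobs, Kim and Tong [14] and Léger and Sylvestre [17] compare two JKO trajectories with pointwise ordered densities. Theorem 1 compares the scheme with the flow. We know of no earlier comparison of the two in convex order, and of no earlier appearance of the time $t^+$. A classical convex-order inequality under a log-concavity hypothesis is Hargé's comparison with the Gaussian [13].

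**(Harnack Estimates)** Lee [16] and Coudreuse [8] proved lower bounds on $\nabla^2\log\rho_k$ on the torus. Related Aronson–Bénilan estimates for discrete schemes appear in [9, 10]. Our lower bound in (5) uses a whole-space version of the Lee–Coudreuse estimate (Lemma 3). We prove it by Caffarelli's method of second differences [7], and claim no novelty for that lemma. The upper bound in (5) needs no Hessian estimate.

**(Convexity and Scaling)** Testing a JKO step against an auxiliary convex functional is the idea behind flow interchange [18]. The convexity in $r$ used below is a form of the Aronson–Bénilan estimate [3]. Deriving such estimates from homogeneity goes back to Bénilan and Crandall [4].

We do not treat non-quadratic potentials, the case $m>1$ in dimension $d\ge2$, or the converse in Theorem 2 for $d\ge2$.

## 2. Strategy of Proof of Theorem 1

We parametrize time by $r$ and consider observables of $P_{\tau(r)}\rho$. For the heat equation these are
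$$U(\rho,r)=\mathbb Ef(X+rG),\qquad X\sim\rho,\quad G\sim\mathcal N(0,I),$$
with $f$ convex and $X,G$ independent. They have two properties.

1. *Joint convexity.* $U$ is convex in the pair $(X,r)$.
2. *Invariance.* $U$ is unchanged if $\rho$ moves backward along the flow while $r$ grows at speed $r^{-m}$.

The geodesic from $\rho_k$ to $\rho_{k-1}$ starts in the direction of the backward flow. Along the segment from $(\rho_k,r)$ to $(\rho_{k-1},r+\eta_kr^{-m})$, the function $U$ is therefore convex with zero initial slope. This leads to the one-step inequality
$$P_{\tau(r)}\,\mathcal J_\eta\rho\ \preceq\ P_{\tau(r+\eta r^{-m})}\,\rho\qquad(r>0).\tag{7}$$

The upper bound in (5) follows from (7) and the fact that $P_t\rho$ increases with $t$ in convex order. Indeed, if $r_k\ge b_k$ attains the minimum in (4), then
$$P_{\tau(b_k)}\rho_k\preceq P_{\tau(r_k)}\rho_k\preceq P_{\tau(b_{k-1})}\rho_{k-1},\tag{8}$$
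and we chain these inequalities from $k=n$ down to $k=1$.

For the lower bound, convexity in $r$ makes the sequence $P_{\tau(a_k)}\rho_0$ a subsolution of the scheme. On the line, a maximum principle completes the argument. In higher dimensions we use a Gaussian interpolation and the Harnack estimate instead.

For the optimality of $t^+$, we truncate an infinite-mass solution of (1) that blows up at time $\tau(b)$. If $b<b_0$, the scheme cannot stay bounded for $n$ steps as the truncation is removed, while the flow stays bounded at every time before $\tau(b)$.

**Outline of the Rest of the Paper.** Appendix A collects background. Appendix B proves (5) for the heat equation, and Appendix C proves it on the line for all $m\ge1$. Appendix D proves optimality. Appendix E proves Theorems 2 and 3 and Proposition 1.

## Appendix A. Background on the JKO Step

We identify measures with their densities and write
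$$\square_hu(x)=u(x+h)+u(x-h)-2u(x).$$
The energy $J=J_m$ is convex along generalized geodesics. We use the following standard consequences, valid for all $\rho\in\mathcal P_2$.

- **(F1)** The objective $\Phi$ in (2) has a unique minimizer $\nu=\mathcal J_\eta\rho$. It depends continuously on $\rho$, and $W_2^2(\mu,\nu)\le2\eta(\Phi(\mu)-\Phi(\nu))$ for all $\mu$ [2, Theorem 4.1.2].
- **(F2)** The limit $P_t\rho=\lim_N\mathcal J_{t/N}^N\rho$ exists in $W_2$. It defines a continuous semigroup and solves (1) in distributions. The slope $|\partial J|(P_t\rho)$ is finite and nonincreasing for $t>0$ [2, Theorems 2.4.15 and 4.0.4, §11.2].
- **(F3)** One has $|\partial J|^2(\rho)=\int|\nabla\rho^m|^2/\rho$ when the slope is finite, and $W_2(\rho,\nu)\le\eta|\partial J|(\rho)$ [2, Theorems 10.4.6 and 3.1.6].
- **(F4)** If $\nabla\psi$ is the Brenier map from $\nu$ to $\rho$, then $\nu^m\in W^{1,1}$ and $\eta\nabla\nu^m=(\nabla\psi-\mathrm{id})\nu$ [2, Lemma 10.1.2 and Theorem 10.4.6].

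Identity (F4) comes from perturbing $\nu$ along compactly supported vector fields [15]. It therefore also holds inside an open ball when (2) is restricted to measures on that ball.

For $m=1$ we have $\mathcal J_\eta(\rho\otimes\rho')=\mathcal J_\eta\rho\otimes\mathcal J_\eta\rho'$. Indeed, replacing a competitor by the product of its two marginals increases neither term in (2).

The convex order is preserved by convolution, linear maps and $W_2$-limits. By approximation, it suffices to test it on the class $\mathcal T$ of smooth convex functions whose derivatives of every positive order are bounded. Log-concavity is preserved by convolution, conditioning on convex sets and weak limits [5].

**Lemma 1.** *Let $m=1$, let $B$ be an open ball or $\mathbb R^d$, and let $\nu$ minimize (2) among measures on $B$. Then $\nu>0$ on $B$, the function $\psi(y)=\frac12|y|^2+\eta\log\nu(y)$ is finite and convex on $B$, and $\nabla\psi$ pushes $\nu$ to $\rho$.*

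*Proof.* Let $\psi$ be the Brenier potential, and let $\Omega$ be the interior of $B\cap\{\psi<\infty\}$. This set is convex and carries $\nu$. By (F4), the function $\nu\exp(-(\psi-|y|^2/2)/\eta)$ has zero gradient on $\Omega$. We normalize $\psi$ so that it equals $1$.

Suppose $\Omega\ne B$, and take a small ball in $B$ centered on $\partial\Omega$. Since $\psi$ has an affine minorant, $\nu\ge c>0$ on the part of this ball in $\Omega$. On the rest, $\nu=0$. Both parts have positive measure, which is impossible for a $W^{1,1}$ function. ∎

## Appendix B. The Heat Equation

In this appendix $m=1$, so that $P_{\tau(r)}\rho=\rho*\mathcal N(0,r^2I)$. Let $\nu=\mathcal J_\eta\rho$, $Y\sim\nu$ and $S=\nabla\log\nu(Y)$. By Lemma 1,
$$Y+\eta S\sim\rho,\qquad S\in L^2.\tag{9}$$
If $F$ is a bounded $C^1$ vector field and $\operatorname{div}F\ge\phi$ for a bounded function $\phi$, then integration by parts against cutoffs gives
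$$-\mathbb E[S\cdot F(Y)]\ge\mathbb E\phi(Y).\tag{10}$$
The same holds with both inequalities reversed.

For a symmetric positive definite matrix $R$, put $R_\pm=R\pm\eta R^{-1}$. Non-scalar matrices are needed only for Theorem 3.

### B.1. The Upper Bound

**Proposition 2.** *For every $R>0$, $\ \nu*\mathcal N(0,R^2)\preceq\rho*\mathcal N(0,R_+^2)$.*

*Proof.* Let $f\in\mathcal T$, and let $G\sim\mathcal N(0,I)$ be independent of $Y$. By convexity,
$$f(Y+\eta S+R_+G)\ge f(Y+RG)+\eta\,\nabla f(Y+RG)\cdot(S+R^{-1}G).$$
By (10) and Gaussian integration by parts,
$$-\mathbb E[\nabla f(Y+RG)\cdot S]=\mathbb E\,\Delta f(Y+RG)=\mathbb E[\nabla f(Y+RG)\cdot R^{-1}G].$$
The linear term therefore has mean zero, and (9) gives the claim. ∎

Taking $R=rI$ proves (7), and hence the upper bound in (5).

### B.2. Hessian Bounds

We use Caffarelli's regularity theory [6] in the following form. Let $\varphi:\mathbb R^d\to\mathbb R$ be convex. Suppose $\nabla\varphi$ pushes a positive density $g_0$ to a density $g_1$ that is positive on an open ball and zero outside it. If $g_0/g_1(\nabla\varphi)$ is locally bounded away from $0$ and $\infty$, then $\varphi$ is a strictly convex, locally $C^{1,\alpha}$ Alexandrov solution of
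$$\det\nabla^2\varphi=g_0/g_1(\nabla\varphi).$$
If the right side is also locally Hölder, then $\varphi\in C^2$. Strict convexity on the whole space follows as in [1]: by the localization theorem a nontrivial contact set would contain a line, and the Monge–Ampère measure would then vanish.

**Lemma 2.** *Let $\varphi\in C^2(\mathbb R^d)$ satisfy $\nabla^2\varphi>0$, and suppose that the closure of $\nabla\varphi(\mathbb R^d)$ is a closed ball centered at $0$. Let $\Lambda>0$. If $\varphi-\frac12x\cdot\Lambda x$ is not concave, then there are $x,h$ with*
$$\square_h\varphi(x)>h\cdot\Lambda h,\qquad\nabla\varphi(x\pm h)=\nabla\varphi(x)\pm\Lambda h,\qquad\square_h\log\det\nabla^2\varphi(x)\le0.$$

*Proof.* Let $\ell$ be the radius of the ball. The function $W(x,h)=\square_h\varphi(x)-h\cdot\Lambda h$ is positive somewhere. Since $\square_h\varphi\le2\ell|h|$, the vector $h$ is bounded on $\{W>0\}$.

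Suppose $|x_j|\to\infty$, $x_j/|x_j|\to e$ and $\nabla\varphi(x_j)\to y$. Monotonicity of $\nabla\varphi$ gives $(y-y')\cdot e\ge0$ for every $y'$ in the ball, so $y=\ell e$. Consequently
$$0\le\square_h\varphi(x)\le h\cdot\big(\nabla\varphi(x+h)-\nabla\varphi(x-h)\big)\longrightarrow0$$
as $|x|\to\infty$, uniformly for bounded $h$.

Thus $W$ attains a positive maximum. The first-order conditions in $x$ and $h$ give the gradient identities. The second-order condition in $x$ gives $\square_h\nabla^2\varphi(x)\le0$. The last claim follows because $\log\det$ is concave and increasing. ∎

For $R>0$, let $\mathcal C(R)$ be the set of positive densities $\mu\in\mathcal P_2$ for which $\log\mu+\frac12|R^{-1}x|^2$ is finite and convex. Set $\mathcal C(0)=\mathcal P_2$.

**Lemma 3.** *(i) Suppose $R>0$ and either $R_-=0$ or $R_->0$. If $\rho\in\mathcal C(R_-)$, then $\nu\in\mathcal C(R)$.*

*(ii) If $\rho$ is log-concave, then so is $\nu$.*

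*Proof.* (i) If $R_-=0$, then $R=\sqrt\eta I$ and the claim is Lemma 1. Assume $R_->0$.

Let $\nu_B$ minimize (2) among measures on a centered ball $B$, and let $\psi$ be as in Lemma 1. Put $\varphi(x)=\sup_{y\in B}(x\cdot y-\psi(y))$. Then $\nabla\varphi$ pushes $\rho$ to $\nu_B$, and $\psi(\nabla\varphi)=x\cdot\nabla\varphi-\varphi$ almost everywhere. The Monge–Ampère equation therefore reads
$$\log\det\nabla^2\varphi=\log\rho+\frac1\eta\Big(\varphi-x\cdot\nabla\varphi+\frac12|\nabla\varphi|^2\Big).\tag{11}$$
The right side is locally bounded, so $\varphi$ is locally $C^{1,\alpha}$. The right side is then locally Hölder, so $\varphi\in C^2$.

Take $\Lambda=RR_-^{-1}$. It satisfies $\Lambda^2-\Lambda=\eta R_-^{-2}$ and $\Lambda^{-1}=I-\eta R^{-2}$. Suppose $\varphi-\frac12x\cdot\Lambda x$ is not concave. At the point given by Lemma 2,
$$\square_h(x\cdot\nabla\varphi)=2h\cdot\Lambda h,\qquad\square_h\big(\tfrac12|\nabla\varphi|^2\big)=|\Lambda h|^2.$$
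Applying $\square_h$ to (11) gives the contradiction
$$0>-|R_-^{-1}h|^2+\eta^{-1}h\cdot(\Lambda^2-\Lambda)h=0.$$
By Legendre duality, $\psi-\frac12y\cdot\Lambda^{-1}y$ is convex on $B$. Equivalently, $\nu_B\exp(\frac12|R^{-1}y|^2)$ is log-convex on $B$.

Now let $B$ increase to $\mathbb R^d$. Using the conditioned measure $\nu(\,\cdot\mid B)$ as a competitor gives $\Phi(\nu_B)\to\Phi(\nu)$, so $\nu_B\to\nu$ by (F1). Log-convexity is preserved by mollification, by Hölder's inequality, and by pointwise limits. Since $\nu$ is continuous, it follows that $\nu\in\mathcal C(R)$.

(ii) Convolve $\rho$ with a small Gaussian and condition on a large ball. By (F1) it suffices to treat the resulting measures, so assume $\rho=e^u\mathbf 1_B$ with $u$ smooth and concave on $\mathbb R^d$. The potential $\psi=\frac12|y|^2+\eta\log\nu$ satisfies
$$\log\det\nabla^2\psi=\eta^{-1}\big(\psi-\tfrac12|y|^2\big)-u(\nabla\psi),$$
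and is $C^2$ as before. If $\log\nu$ is not concave, apply Lemma 2 to $\psi$ with $\Lambda=I$. The second difference of the left side is nonpositive, while that of the right side is strictly positive. This is a contradiction. ∎

### B.3. The Lower Bound

**Proposition 3.** *(i) If $R\ge\sqrt\eta I$ and $\nu\in\mathcal C(R)$, then $\rho*\mathcal N(0,R^2-R_-^2)\preceq\nu$.*

*(ii) If $\nu$ is log-concave, then $\nu\preceq P_\eta\rho$.*

*Proof.* Let $K=R^{-2}$ in case (i), and $K=0$ in case (ii). For $f\in\mathcal T$ and $0\le t\le\eta$, set
$$g_t=f*\mathcal N(0,2tI-t^2K),\qquad Z_t=Y+tS.$$
Then $g_t\in\mathcal T$, and
$$\frac d{dt}\mathbb Eg_t(Z_t)=\mathbb E\operatorname{tr}\big[(I-tK)\nabla^2g_t(Z_t)\big]+\mathbb E\big[S\cdot\nabla g_t(Z_t)\big].\tag{12}$$

Let $u_\varepsilon$ be a mollification of $\log\nu$, and put $F_\varepsilon(y)=\nabla g_t(y+t\nabla u_\varepsilon(y))$. This field is bounded, and
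$$\operatorname{div}F_\varepsilon=\operatorname{tr}\big[(I+t\nabla^2u_\varepsilon)\,\nabla^2g_t(y+t\nabla u_\varepsilon)\big].$$
In case (i) we have $\nabla^2u_\varepsilon\ge-K$. Since $\nabla^2g_t\ge0$, we may apply (10) with
$$\phi=\operatorname{tr}\big[(I-tK)\nabla^2g_t(y+t\nabla u_\varepsilon)\big].$$
As $\varepsilon\to0$, $\nabla u_\varepsilon\to\nabla\log\nu$ almost everywhere. Dominated convergence shows that (12) is nonpositive. In case (ii) we have $\nabla^2u_\varepsilon\le0$, and the same argument shows that (12) is nonnegative.

Finally, $\mathbb Eg_0(Z_0)=\int f\,d\nu$. By (9), $\mathbb Eg_\eta(Z_\eta)$ is the integral of $f$ against $\rho*\mathcal N(0,2\eta I-\eta^2K)$. In case (i), $2\eta I-\eta^2K=R^2-R_-^2$. ∎

By (4), Lemma 3(i) and induction, $\rho_k\in\mathcal C(a_kI)$ for every $k$. Proposition 3(i) then gives
$$\rho_{k-1}*\mathcal N\big(0,(a_k^2-a_{k-1}^2)I\big)\preceq\rho_k.$$
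Convolution preserves the order, so $\rho_0*\mathcal N(0,a_n^2I)\preceq\rho_n$. This completes the proof of (5) for $m=1$.

## Appendix C. Diffusion on the Line

Now let $d=1$ and $m\ge1$.

### C.1. Integrated Quantiles

Let $X_\mu$ be the quantile function of $\mu$, and put
$$L_\mu(q)=\int_q^1X_\mu,\qquad0\le q\le1.$$
Then $\mu\preceq\nu$ if and only if the means agree and $L_\mu\le L_\nu$ [20, §3.A]. Convergence in $W_2$ implies uniform convergence of $L$. We write $[\mu,\nu]_\theta$ for the displacement interpolant, whose integrated quantile is $(1-\theta)L_\mu+\theta L_\nu$.

If $\mu$ has a continuous density, then for every $q\in(0,1)$,
$$\lim_{h\to0}\frac{-\square_hL_\mu(q)}{h^2}=D_\mu(q):=\frac1{\mu(X_\mu(q))}\in(0,\infty].\tag{13}$$
To see this, write $-\square_hL_\mu(q)=\int_0^h(X_\mu(q+u)-X_\mu(q-u))\,du$. If $X_\mu$ is continuous at $q$, apply the mean value theorem to $2u=\int_{X_\mu(q-u)}^{X_\mu(q+u)}\mu$. If $X_\mu$ jumps at $q$, both sides of (13) are infinite.

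Let $\nu=\mathcal J_\eta\rho$. By (F4), $\nu$ is continuous and vanishes at infinity. Integrating (F4) over $\mathbb R$ shows that $\nu$ and $\rho$ have the same mean. Integrating it over $(X_\nu(q),\infty)$ gives
$$L_\nu=L_\rho+\eta D_\nu^{-m}\quad\text{on }(0,1).\tag{14}$$

**Lemma 4 (Comparison).** *Let $\mu$ have a continuous density and the same mean as $\rho$. If $L_\mu\le L_\rho+\eta D_\mu^{-m}$ on $(0,1)$, then $\mu\preceq\mathcal J_\eta\rho$. If equality holds, then $\mu=\mathcal J_\eta\rho$.*

*Proof.* A positive maximum of $L_\mu-L_\nu$ would be interior. There (13) gives $D_\mu\ge D_\nu$, so (14) yields
$$L_\mu-L_\nu\le\eta(D_\mu^{-m}-D_\nu^{-m})\le0,$$
a contradiction. In the case of equality, we may also exchange $\mu$ and $\nu$. ∎

Let $U_N(\rho,r)$ be the integrated quantile of $\mathcal J_{\tau(r)/N}^N\rho$, and let $U(\rho,r)$ be that of $P_{\tau(r)}\rho$. By (F2), $U_N\to U$.

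**Lemma 5 (Joint Convexity).** *Let $0<\theta<1$ and $r,r',r''>0$. If $\rho\preceq[\rho',\rho'']_\theta$ and $r\le(1-\theta)r'+\theta r''$, then*
$$U_N(\rho,r)\le(1-\theta)U_N(\rho',r')+\theta U_N(\rho'',r'').$$
*The same holds for $U$.*

*Proof.* Apply one JKO step to $\rho,\rho',\rho''$, with respective sizes $\tau(r)/N$, $\tau(r')/N$, $\tau(r'')/N$. Call the results $\nu,\nu',\nu''$. By induction it suffices to show $\nu\preceq[\nu',\nu'']_\theta$.

Suppose $L_\nu-(1-\theta)L_{\nu'}-\theta L_{\nu''}$ has a positive maximum. It is interior, and there $D_\nu\ge(1-\theta)D_{\nu'}+\theta D_{\nu''}$. The function $(r,D)\mapsto r^{m+1}/D^m$ is jointly convex, increasing in $r$ and decreasing in $D$. Hence
$$\tau(r)D_\nu^{-m}\le(1-\theta)\tau(r')D_{\nu'}^{-m}+\theta\tau(r'')D_{\nu''}^{-m}$$
at that point; this is trivial if $D_\nu=\infty$. By (14) the maximum is nonpositive, a contradiction. ∎

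In particular, $r\mapsto U(\rho,r)(q)$ is convex and nondecreasing. By continuity this holds on $[0,\infty)$.

### C.2. The Upper Bound

We prove (7). Let $\nu=\mathcal J_\eta\rho$, $r>0$ and $r_+=r+\eta r^{-m}$. For large $N$, put
$$\varepsilon=\tau(r)/N,\qquad\theta=\varepsilon/\eta<1.$$
By (14) and Lemma 4, $\nu=\mathcal J_\varepsilon[\nu,\rho]_\theta$.

Define $\hat r$ by $\tau(\hat r)=\tau(r)+\varepsilon=(N+1)\varepsilon$. Convexity of $\tau$ gives
$$\hat r\le r+\varepsilon r^{-m}=(1-\theta)r+\theta r_+.$$
Lemma 5 therefore yields
$$U_N(\nu,r)=U_{N+1}\big([\nu,\rho]_\theta,\hat r\big)\le(1-\theta)U_{N+1}(\nu,r)+\theta U_{N+1}(\rho,r_+).$$
Fix $q$, and write $u_N=U_N(\nu,r)(q)$ and $v_N=U_N(\rho,r_+)(q)$. We have shown that
$$u_{N+1}-u_N\ge\frac{\tau(r)}{\eta N}\,(u_{N+1}-v_{N+1}).$$
Both sequences converge and $\sum1/N$ diverges, so $\lim u_N\le\lim v_N$. This is (7), and (8) gives the upper bound in (5).

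### C.3. The Lower Bound

Let $\mu_t=P_t\rho_0$. By (F3),
$$\|\mu_t^m\|_\infty\le|\partial J|(\mu_t),\qquad\|(\mu_t^m)'\|_2^2\le\|\mu_t\|_\infty|\partial J|^2(\mu_t).$$
So the densities are equicontinuous for $t$ bounded away from zero. By weak continuity in time, $\mu_t(x)$ is jointly continuous for $t>0$. Testing (1) against approximations of $(y-x)_+$ then gives
$$\frac d{dt}\int(y-x)_+\,\mu_t(dy)=\mu_t(x)^m.\tag{15}$$

For every $\mu$, every $q\in(0,1)$ and every $x$,
$$L_\mu(q)\le(1-q)x+\int(y-x)_+\,\mu(dy),$$
with equality at $x=X_\mu(q)$. Take $\mu=\mu_{\tau(a_k)}$ and fix this $x$. By (15), the convex function $r\mapsto U(\rho_0,r)(q)$ is touched from above at $a_k$ by a differentiable function with slope $a_k^mD_\mu(q)^{-m}$. That slope is therefore its derivative at $a_k$.

Since $a_k-a_{k-1}=\eta_ka_k^{-m}$, the tangent line inequality gives
$$L_\mu\le U(\rho_0,a_{k-1})+\eta_kD_\mu^{-m}.$$
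If $\mu_{\tau(a_{k-1})}\preceq\rho_{k-1}$, then Lemma 4 gives $\mu_{\tau(a_k)}\preceq\rho_k$. Induction completes the proof of (5). ∎

## Appendix D. Optimality of the Two Clocks

For $m=1$, the scheme and the flow both preserve products, and the convex order passes to marginals. We may therefore assume $d=1$.

### D.1. The Slow Clock

Let $\bar\rho$ be the Barenblatt probability density, which solves $(\bar\rho^m)'=-x\bar\rho$. For $m=1$ it is the standard Gaussian. Integrating this equation gives $L_{\bar\rho}=D_{\bar\rho}^{-m}$.

Dilation by $a$ multiplies both $L$ and $D$ by $a$. By (4) and Lemma 4, the $k$-th iterate from $\delta_0$ is therefore the dilation of $\bar\rho$ by $a_k$. The Barenblatt solution $P_{\tau(r)}\delta_0$ is its dilation by $r$. Hence $\rho_n=P_{t^-}\delta_0$. The variance of $P_t\delta_0$ is strictly increasing, so $t^-$ cannot be increased.

### D.2. The Fast Clock

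Fix $0<t<t^+$. Choose $b<b_0$ and $\varepsilon>0$ with $\tau(\varepsilon)+t<\tau(b)$.

**Step 1: The initial data.** Let $p$ solve
$$p''=p^{-1/m},\qquad p(0)=1,\quad p'(0)=0.$$
It is even and convex on $\mathbb R$, is at least $1$, and tends to infinity. Also
$$p'^2=2\int_1^pu^{-1/m}\,du\le2p^{1-1/m}\log p=2pp''\log p.$$
Consequently, for $\alpha>0$,
$$(p^{1+\alpha})''\le(1+\alpha)(1+2\alpha\log p)\,p^\alpha p''.\tag{16}$$

For $Q>0$, set $\sigma=Q^{-2m/(m+1)}$ and $z=Q(q-\frac12)$. Let $\rho_0^Q$ have quantile function $b\sigma Q\,p'(z)$. It is centered and has a bounded, compactly supported density. To each centered measure $\mu$ we associate the convex function
$$w_\mu(z)=b\,p(Q/2)-\sigma^{-1}L_\mu(q),\qquad|z|\le Q/2.$$
Then $w_{\rho_0^Q}=bp$, and $\mu\preceq\mu'$ is equivalent to $w_\mu\ge w_{\mu'}$. For $\nu=\mathcal J_\eta\mu$, equation (14) becomes
$$w_\mu=w_\nu+\eta\,(w_\nu'')^{-m}\tag{17}$$
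in the interior, where $w_\nu''$ is the symmetric second derivative from (13). At the endpoints $w_\mu=w_\nu$.

**Step 2: A bound for the flow.** We claim that for $c>0$,
$$w_\mu\ge(c+\eta c^{-m})p\quad\Longrightarrow\quad w_\nu\ge cp.$$
A negative minimum of $w_\nu-cp$ would be interior. There $w_\nu''\ge cp^{-1/m}$, and (17) gives $w_\nu\ge w_\mu-\eta c^{-m}p\ge cp$, a contradiction.

Take $N$ forward Euler steps of size $t/N$ for $\dot r=r^{-m}$, starting at $\varepsilon$. The endpoint tends to $\tau^{-1}(\tau(\varepsilon)+t)<b$. For large $N$ we may therefore apply the claim $N$ times, running through these Euler values in reverse. By (F2),
$$w_{P_t\rho_0^Q}\ge\varepsilon p\qquad\text{for every }Q.\tag{18}$$

**Step 3: The scheme violates this bound.** Suppose $\rho_n^Q\preceq P_t\rho_0^Q$ for every $Q$, and write $w_k^Q=w_{\rho_k^Q}$. By (17) and (18),
$$\varepsilon p\le w_n^Q\le\dots\le w_0^Q=bp.$$
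Along a sequence $Q\to\infty$, these convex functions converge locally uniformly to functions $w_k$ on $\mathbb R$. Put $\gamma_k=\sup w_k/p\in[\varepsilon,b]$. We claim that
$$\gamma_{k-1}\ge\gamma_k+\eta_k\gamma_k^{-m}\qquad(1\le k\le n).\tag{19}$$

Fix $k$ and $\alpha>0$, and let $z_Q$ maximize $w_k^Q/p^{1+\alpha}$. Comparing with $z=0$ shows that $p(z_Q)^\alpha\le b/\varepsilon$. So $z_Q$ stays bounded and is interior for large $Q$. At $z_Q$, inequality (16) gives
$$(w_k^Q)''\le\frac{w_k^Q}p\,(1+\alpha)(1+2\alpha\log p)\,p^{-1/m}.$$
Insert this into (17), divide by $p$, and pass to a limit point $z_\alpha$ of $z_Q$. With $u_\alpha=w_k(z_\alpha)/p(z_\alpha)$, we obtain
$$\gamma_{k-1}\ge u_\alpha+\eta_k\Big[u_\alpha(1+\alpha)\big(1+2\alpha\log p(z_\alpha)\big)\Big]^{-m}.$$

The point $z_\alpha$ maximizes $w_k/p^{1+\alpha}$ on $\mathbb R$, so $u_\alpha p(z_\alpha)^{-\alpha}\to\gamma_k$ as $\alpha\to0$. Since $u_\alpha\le\gamma_k$ and $p\ge1$, it follows that $u_\alpha\to\gamma_k$ and $\alpha\log p(z_\alpha)\to0$. This proves (19).

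We have $\gamma_n>0=b_n$. By (4), (19) and downward induction, $\gamma_k\ge b_k$ for all $k$. Then $b=\gamma_0\ge b_0$, contrary to the choice of $b$. Hence $\rho_n^Q\not\preceq P_t\rho_0^Q$ for some $Q$, and Theorem 1 is proved. ∎

## Appendix E. Remaining Proofs

### E.1. Proof of Theorem 2

Let $\rho_0$ be log-concave. By Lemma 3(ii), every iterate is log-concave. Proposition 3(ii) gives $\rho_k\preceq P_{\eta_k}\rho_{k-1}$, and hence $\rho_n\preceq\mu:=P_{t_n}\rho_0$. Since $-\log\mu$ is convex,
$$J(\rho_n)-\mathrm{KL}(\rho_n\|\mu)=\int\log\mu\,d\rho_n\ge\int\log\mu\,d\mu=J(\mu).$$

For the converse, fix $t>0$ and let $\mu=P_t\rho_0$. This density is smooth and positive, with finite Fisher information. Apply the hypothesis to $N$ steps of size $t/N$ followed by one step of size $\eta$, and let $N\to\infty$. By (F1) and (F2),
$$\nu_\eta:=\mathcal J_\eta\mu\preceq P_\eta\mu\qquad\text{for all }\eta>0.\tag{20}$$

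In $L^2(0,1)$, put
$$\xi_\eta=\frac{X_\mu-X_{\nu_\eta}}\eta=(\log\nu_\eta)'(X_{\nu_\eta}),\qquad\xi=(\log\mu)'(X_\mu).$$
By (F3), $\|\xi_\eta\|_2\le\|\xi\|_2$. For $F\in C_c^\infty(\mathbb R)$, as $\eta\to0$,
$$\int_0^1\xi_\eta F(X_\mu)=-\int F'\,d\nu_\eta+O(\eta)\longrightarrow\int_0^1\xi F(X_\mu).$$
The functions $F(X_\mu)$ are dense in $L^2(0,1)$. So $\xi_\eta\to\xi$ weakly, and then strongly by the norm bound.

Take $f$ with $0\le f''\in C_c^\infty$. Taylor expansion of $f(X_{\nu_\eta}+\eta\xi_\eta)$ gives
$$\int f\,d\mu=\int(f-\eta f'')\,d\nu_\eta+\frac{\eta^2}2\int f''\,\frac{\mu'^2}\mu\,dx+o(\eta^2).$$
Similarly, $\int f''d\nu_\eta=\int(f''+\eta f^{(4)})\,d\mu+o(\eta)$. Subtracting the expansion of the heat flow and integrating by parts, we find
$$\int f\,d\nu_\eta-\int f\,dP_\eta\mu=\frac{\eta^2}2\int f''\,(\log\mu)''\,d\mu+o(\eta^2),$$
in agreement with (3). By (20), $(\log\mu)''\le0$. Letting $t\to0$ shows that $\rho_0$ is log-concave. ∎

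### E.2. Proof of Theorem 3

Here $\mathcal J$ denotes the JKO step for the entropy alone. Put $M_k=I+\eta_kA$. Then
$$\frac12y\cdot Ay+\frac{|x-y|^2}{2\eta_k}=\frac{|M_k^{1/2}y-M_k^{-1/2}x|^2}{2\eta_k}+\frac{x\cdot(I-M_k^{-1})x}{2\eta_k}.$$
Invertible linear maps change the entropy by a constant, so
$$(M_k^{1/2})_\#\rho_k=\mathcal J_{\eta_k/\beta}\big((M_k^{-1/2})_\#\rho_{k-1}\big).$$
Set
$$\zeta_k=c_k(A)_\#\rho_k,\qquad E_k=\big(c_{k-1}(A)c_k(A)\big)^{1/2},\qquad H_k=\frac{\eta_k}\beta E_k^2.$$
Then $(\zeta_{k-1},\zeta_k)$ is the image under $E_k$ of an entropy step of size $\eta_k/\beta$.

Let $R>0$ be a function of $A$. Apply Proposition 2, Lemma 3(i) and Proposition 3(i) with the matrix $E_k^{-1}R$, and push forward by $E_k$. This gives two statements.

- One has $\zeta_k*\mathcal N(0,R^2)\preceq\zeta_{k-1}*\mathcal N\big(0,(R+H_kR^{-1})^2\big)$.
- Suppose $R'=R-H_kR^{-1}$ is zero or positive definite, and $\zeta_{k-1}\in\mathcal C(R')$. Then $\zeta_k\in\mathcal C(R)$ and $\zeta_{k-1}*\mathcal N(0,R^2-R'^2)\preceq\zeta_k$.

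Define matrices $a_k,b_k$ by running (4), with $m=1$ and steps $H_k$, on each eigenspace of $A$. Iterating the two statements as in (8) and Section B.3 gives
$$\rho_0*\mathcal N(0,a_n^2)\preceq\zeta_n\preceq\rho_0*\mathcal N(0,b_0^2).$$
Now push forward by $c_n(A)^{-1}$. Since $t^\pm$ are homogeneous of degree one in the steps, the covariances become $v^\pm(A)$.

For optimality, take $\rho_0$ to be a product measure in an eigenbasis of $A$. Each coordinate marginal of $\zeta_k$ then follows the one-dimensional entropy scheme, with steps given by the corresponding eigenvalues of $H_k$. The optimality part of Theorem 1 applies to it. ∎

### E.3. Proof of Proposition 1

Strict convexity gives $\tau(r\pm\eta r^{-m})>\tau(r)\pm\eta$ whenever the argument is nonnegative. Summing along (4) yields $t^-<t_n<t^+$.

For (1), note that $a_1=\eta^{1/(m+1)}$ and that the minimum in (4) is attained at $r=(m\eta)^{1/(m+1)}$.

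For (2), rescale so that $\eta=1$, and put $\kappa=m/(2m+2)$. As $r\to\infty$,
$$\tau(r\pm r^{-m})=\tau(r)\pm1+\frac\kappa{\tau(r)}+O\big(\tau(r)^{-2}\big).$$
The sequence $u_k=\tau(a_k)$ tends to infinity and satisfies
$$u_k-u_{k-1}=1-\kappa/u_k+O(u_k^{-2}).$$
This gives successively $u_k\sim k$, then $u_k=k+O(\log k)$, and finally $u_k=k-\kappa\log k+O(1)$. For $k<n$, the minimum in (4) is attained at $r=b_k$. The same argument therefore applies to $\tau(b_{n-j})$, with the sign of $\kappa$ reversed.

For (3), we have $a_k^2\ge\eta_k$, and so
$$a_k^2-a_{k-1}^2=2\eta_k-\eta_k^2/a_k^2\ge\eta_k.$$
Hence $a_k^2\ge t_k$. The first bound follows from $t_n-t^-=\frac12\sum\eta_k^2/a_k^2$.

Next let $e_k=b_{k-1}^2-b_k^2-2\eta_k$, so that $t^+-t_n=\frac12\sum e_k$. If $b_k^2\ge\eta_k$, then $e_k=\eta_k^2/b_k^2$. Otherwise $e_k=2\eta_k-b_k^2$. In both cases,
$$0\le e_k\le\frac{2\eta_k^2}{\eta_k+b_k^2/2}.$$
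The left inequality gives $b_k^2/2\ge t_n-t_k$, and the right one then gives the second bound.

Finally, let $\eta_k=c\min(k,n+1-k)$. Both $t_k$ and $t_n-t_{k-1}$ are at least $\eta_k^2/(2c)$, and $t_n\ge cn^2/4$. Therefore $t^+-t^-\le3cn\le12\,t_n/n$. ∎
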